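# A bandwidth threshold for quantum superresolution against a drifting pure state

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weak Schur sampling detects an incoherent signal of weight $\theta$ on an unknown pure state from $O(1/\theta)$ copies, provided that the state does not change. We ask how fast it may drift. Let the drift have bandwidth $\Omega$ and root-mean-square speed at most $v$, both in radians per copy. We take any dimension $d\ge4$ and let $\Omega\to0$ with $\theta\le v^2$ and $\Omega\log(1/\theta)$ bounded. For $v\ll\Omega$, we find the exact minimax error over all collective measurements on $\Theta(1/\theta)$ copies. It is given by elliptic integrals and is better than guessing if and only if $\Omega\log(v^2/\theta)$ tends to a value below $\pi^3/2$. Without assuming $v\ll\Omega$, we locate this threshold to within a factor of two. The signal can thus be exponentially weaker than the change between consecutive copies. At fixed bandwidth and speed, however, the Rayleigh curse returns: tests that work in every dimension and for time-varying signal states need $\theta^{-2+o(1)}$ copies.

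---

*Introduction.*—Quantum superresolution reveals a faint source beside a bright one by separating the mode that the bright source occupies [1]. Gardner, Belliardo, Lee, Gefen, and Jiang [2], building on Refs. [3,4], study this task when the mode is unknown. They show that weak Schur sampling (WSS) is minimax optimal for unitarily invariant hypotheses. For pure noise, it detects a signal of weight $\theta$ from $M=O(1/\theta)$ copies, avoiding the generalised Rayleigh curse $M\sim1/\theta^2$. Their motivation is robustness to nuisance unitaries such as misalignment.

That analysis takes the nuisance to be the same on every copy. A misalignment, however, is often unknown precisely because it drifts. If the noise moves by a small angle $v$ between two copies, then their swap test clicks with probability about $v^2/2$ even without a signal. Backgrounds are known to limit superresolution [2,5], so one might expect the curse to return once $\theta\ll v^2$. We therefore ask: *how fast can the noise drift before no measurement detects the signal from $O(1/\theta)$ copies?*

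Earlier work on changing sources answers other questions. Ref. [6] analyses spatial-mode demultiplexing of moving sources. Refs. [7,8] test or learn a time-averaged state, which is made mixed by drift as well as by a signal. Closest to our setting, Ref. [9] uses two-copy measurements to cancel the part of a turbulent phase screen that neighbouring photons share, leaving the part that differs between them. To our knowledge, the limit that drift places on arbitrary collective measurements in this task has not been determined.

In this work, we determine that limit for pure noise with band-limited drift. The background that cannot be removed turns out to be exponentially smaller than $v^2$. We first define the problem, then give the threshold and its origin, and finally discuss fixed bandwidths and applications.

*Hypothesis testing with drift.*—We receive $M$ independent systems of dimension $d$, at times $t=1,\dots,M$. Under $H_0$, they are in the pure states $|\psi(t)\rangle$. Under $H_1$, their states are

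$$\hat\rho_t=(1-\theta)|\psi(t)\rangle\langle\psi(t)|+\theta\hat\rho_{s,t},\qquad \hat\rho_{s,t}|\psi(t)\rangle=0. \tag{1}$$

The weight $\theta$ is known. The signal states $\hat\rho_{s,t}$ are unknown and may vary arbitrarily with time.

The *drift* $\psi:\mathbb R\to\mathbb C^d$ is an unknown curve of unit vectors obeying two constraints. First, its Fourier transform is supported in an interval of length $\Omega$, which a global phase moves to $[-\Omega/2,\Omega/2]$. Second, its Fubini–Study speed $\nu$ satisfies

$$\frac1M\int_0^M\nu(t)^2\,dt\le v^2,\qquad \nu^2=\|\dot\psi\|^2-|\langle\psi|\dot\psi\rangle|^2. \tag{2}$$

Bernstein's inequality gives $\nu\le\Omega/2$, so we take $v\le\Omega/2$. One example is evolution under an unknown Hamiltonian with spectral width $\Omega$ and energy uncertainty $v$.

We fix the allowed worst-case type 1 error $\alpha\in(0,1)$. Let $\beta$ be the smallest worst-case type 2 error over all measurements on the $M$ copies. Guessing gives $\beta=1-\alpha$, while knowing $\psi$ would give $\beta=(1-\alpha)(1-\theta)^M$.

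*Beyond weak Schur sampling.*—Our hypotheses are unitarily invariant but not permutation invariant. The optimality proof for WSS in Ref. [2] needs both symmetries. Indeed, the drift

$$|\psi(t)\rangle=\sqrt{1-\theta}\,|1\rangle+\sqrt\theta\,e^{i\Omega t}|2\rangle \tag{3}$$

gives asymptotically the same distribution of Young diagrams as a true signal. WSS of all $M$ copies is therefore no better than guessing in the regime of Proposition 1 below (see the Appendix).

The time ordering is recorded in the symmetric-group register, which WSS discards. As a small example, take three consecutive copies. Project onto the states that are symmetric in the outer two and orthogonal to the fully symmetric subspace. The first-order effect of drift is antisymmetric in the outer copies, so false clicks have probability $O(\Omega^4)$. A signal on static noise still clicks with probability $\theta+O(\theta^2)$. This measurement takes a second difference in time without knowing the state. Our general test is a high-pass filter of the same kind.

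*Bandwidth threshold.*—Let $K$ and $E$ be the complete elliptic integrals of modulus $k\in(0,1)$, and define

$$x_k=2\pi(1-k^2)K(k)^2,\qquad \eta_k=\frac{E(k)-(1-k^2)K(k)}{k}. \tag{4}$$

As $k$ increases, $x_k$ falls from $\pi^3/2$ to $0$ and $\eta_k$ rises from $0$ to $1$. We define the *efficiency* by $\eta(x_k)=\eta_k$, with $\eta(0)=1$ and $\eta(x)=0$ for $x\ge\pi^3/2$. For example, $\eta(4.2)\approx0.89$, $\eta(10.8)\approx0.60$, and $\eta(14.7)\approx0.25$.

**Proposition 1.** Let $\Omega\to0$ with $\theta\le v^2$ and $\Omega\log(1/\theta)$ bounded, and let $d\ge4$ vary arbitrarily. Suppose that $M\theta\to m\in(0,\infty)$ and $\Omega\log(v^2/\theta)\to x$. If $v/\Omega\to0$, then

$$\beta\to(1-\alpha)\,e^{-m\eta(x)}. \tag{5}$$

Without that last assumption,

$$(1-\alpha)e^{-m\eta(x)}\le\liminf\beta\le\limsup\beta\le(1-\alpha)e^{-m\eta(2x)}. \tag{6}$$

The proofs of all propositions are in the Appendix, and Table I lists the resulting sample complexities. For $v\ll\Omega$, the weakest signal detectable from $O(1/\theta)$ copies is

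$$\theta_c=v^2\exp\!\left[-\frac{\pi^3+o(1)}{2\Omega}\right]. \tag{7}$$

To attain Eq. 5 to any fixed accuracy, it suffices to repeat one two-outcome measurement on blocks of $O(1/\Omega)$ consecutive copies. Its projector is a linear combination of permutations, with coefficients independent of $d$.

| Setting | Sample complexity | Source |
|---|---|---|
| No drift | $\Theta(\log(1/\beta)/\theta)$ | Refs. [2,4] |
| Drift, WSS of all copies | $\gg1/\theta$ | Eq. 3 |
| $v\ll\Omega$, $x<\pi^3/2$ | $m_0/[\eta(x)\theta]$ | Eq. 5 |
| Any $v$, $x<\pi^3/4$ | at most $m_0/[\eta(2x)\theta]$ | Eq. 6 |
| Any $v$, $x\ge\pi^3/2$ | $\gg1/\theta$ | Eq. 6 |
| Fixed small $\Omega$, fixed $v$, worst $d$ | $\theta^{-2+o(1)}$ | Proposition 3 |

**Table I.** Leading-order number of copies needed to detect a signal on pure noise, with $m_0=\log[(1-\alpha)/\beta]$. The middle four rows assume the limit of Proposition 1.

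*Origin of the threshold.*—The following picture guides the proof. Call a copy *excited* if it is orthogonal to the local noise state. A signal is one excitation at one time, so its frequency spectrum is flat on $[-\pi,\pi]$. A drift $g|1\rangle+f|2\rangle$ also creates a single excitation at time $s$, with amplitude

$$\frac{f(\Omega s)}{g(\Omega s)}\prod_t g(\Omega t). \tag{8}$$

Both $f$ and $g$ are band-limited, but their ratio need not be. A zero of $g$ at distance $y$ from the real axis produces power $e^{-2|\omega|y/\Omega}$ at frequency $\omega$. The product contributes a further probability $e^{-I[|g|^2]/\Omega}$, where

$$I[G]=-\int_{\mathbb R}\log G(u)\,du.$$

The most damaging drift therefore minimises $I+2|\omega|y$.

We say that an entire function has *type* $\tau$ if it is bounded by a multiple of $e^{\tau|\operatorname{Im}z|}$. Let $\omega_k=\pi(1-\eta_k)$ and $y_k=2kK(k)$.

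**Proposition 2.** (a) If $G$ has type $\tau$, satisfies $0\le G\le1$ on $\mathbb R$, and vanishes at $z_0\in\mathbb C$, then

$$I[G]+2\omega_k|\operatorname{Im}z_0|\ge x_k/\tau. \tag{9}$$

(b) For $\tau=1$, equality holds with $G=|a_\pm|^2$ on $\mathbb R$ for two functions with $a_\pm(\pm iy_k)=0$. They have no real zeros, and $a_\pm-1$ is square integrable with spectrum in $[0,1]$.

Drift can thus hide the frequencies $|\omega|<\omega_k$, leaving a fraction $\eta_k$ of the signal visible. For a real zero, the constant $\pi^3/2$ is the continuum form of a polynomial inequality of Lachance, Saff, and Varga [10]. Our proof for complex zeros writes the drift as a quantum signal processing sequence [11]. It uses the known link between such sequences and the Zakharov–Shabat system [12,13], together with a Prüfer angle argument as in Ref. [14].

*Fixed bandwidth.*—A high-pass filter separates classical white noise from a band-limited waveform perfectly. One might hope that the scaling $1/\theta$ similarly survives at fixed $\Omega$. The opposite is true.

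**Proposition 3.** Fix $\Omega,v,\varepsilon>0$ and positive target errors with $\alpha+\beta<1$. There is a dimension $d$, depending only on $\varepsilon$, in which $M\ge\theta^{-2+\varepsilon}$ is necessary for all small $\theta$. If $\Omega$ is below an absolute constant, then swap tests with $M=\lceil\theta^{-2-\varepsilon}\rceil$ suffice in every dimension for all small $\theta$.

*Exoplanet detection.*—Suppose that heralded photons from a point-like star arrive regularly at rate $\Phi$, and that their spatial mode drifts within a band of width $B$ hertz. Then $\Omega=2\pi B/\Phi$. In the regime of Eq. 5, detection from $O(1/\theta)$ photons is possible when

$$\Phi/B>(4/\pi^2)\log(v^2/\theta)$$

to leading order. Each further decade of contrast costs about $0.93$ additional photons per time $1/B$.

*Decoherence detection.*—Suppose that a device prepares a pure state with a slowly drifting coherent calibration error. Weak depolarisation then gives states of the form in Eq. 1. Our test detects it from $O(1/\theta)$ preparations whenever $x<\pi^3/4$, or $x<\pi^3/2$ if $v\ll\Omega$, without learning the calibration error.

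*Conclusions.*—We have found how band-limited drift of pure noise limits incoherent sensing. The Young diagram no longer suffices, but a measurement of the symmetric-group register removes the drift up to an exponentially small background. For $v\ll\Omega$, we have determined the threshold and the limiting error exactly.

We have not closed the factor of two in Eq. 6 when $v$ is comparable to $\Omega$, and we have not bounded the gate count of the test. Our lower bounds use intermittent drifts, so a constant unknown Hamiltonian may be easier. Noise of higher rank and random arrival times also remain open.

## References

[1] M. Tsang, R. Nair, and X.-M. Lu, Phys. Rev. X **6**, 031033 (2016).

[2] J. W. Gardner, F. Belliardo, G. Lee, T. Gefen, and L. Jiang, arXiv:2602.17862.

[3] J. O. de Almeida, M. Lewenstein, and M. Skotiniotis, Phys. Rev. A **112**, 052605 (2025).

[4] R. O'Donnell and J. Wright, *Quantum spectrum testing*, STOC 2015.

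[5] C. Oh, S. Zhou, Y. Wong, and L. Jiang, Phys. Rev. Lett. **126**, 120502 (2021).

[6] K. Schlichtholz and Ł. Rudnicki, arXiv:2407.10507.

[7] G. De Palma, M. Fanizza, C. Mowry, and R. O'Donnell, arXiv:2510.06147.

[8] L. Zambrano, arXiv:2602.22057.

[9] M. Sirotin et al., arXiv:2611.05868.

[10] M. Lachance, E. B. Saff, and R. S. Varga, Math. Z. **168**, 105 (1979).

[11] D. Motlagh and N. Wiebe, PRX Quantum **5**, 020368 (2024).

[12] V. E. Zakharov and A. B. Shabat, Sov. Phys. JETP **34**, 62 (1972).

[13] M. Alexis, G. Mnatsakanyan, and C. Thiele, Rev. Mat. Complut. **37**, 655 (2024).

[14] M. Klaus and J. K. Shaw, SIAM J. Math. Anal. **34**, 759 (2003).

[15] R. P. Boas, *Entire Functions* (Academic Press, 1954).

[16] B. Awerbuch and R. Kleinberg, *Adaptive routing with end-to-end feedback*, STOC 2004.

[17] M. Christandl, R. König, and R. Renner, Phys. Rev. Lett. **102**, 020504 (2009).

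## Appendix

We prove Proposition 1 using Proposition 2, then prove Propositions 2 and 3, and finally treat Eq. 3. We use the following standard facts [15].

- A bounded function with spectrum in $[-\tau,\tau]$ extends to a function of type $\tau$, and conversely. It obeys $|f(z)|\le\|f\|_\infty e^{\tau|\operatorname{Im}z|}$ (Phragmén–Lindelöf).
- It satisfies $\|f'\|\le\tau\|f\|$ in $L^\infty$ and in $L^2$ (Bernstein).
- If it is integrable on $\mathbb R$, then it is integrable on every horizontal strip (Plancherel–Pólya).
- If it is nonnegative on $\mathbb R$, then it equals $|q|^2$ there for some $q$ of type $\tau/2$ (Akhiezer).

### Proof of Proposition 1: upper bounds

Set $\tau=1$ if $v/\Omega\to0$ and $\tau=2$ otherwise. Guessing suffices if $\tau x\ge\pi^3/2$. Otherwise, fix $k$ and $x'$ with $x<x'<x_k/\tau$.

Fix a large $L$ and divide the copies into blocks of length $n=2\lfloor L/\Omega\rfloor+1$. Within a block, label the copies by $|t|\le L/\Omega$ and write curves as functions of $u=\Omega t$. A drift then has type $1/2$. We call it *quiet* if its Fubini–Study length over $|u|\le L$ is at most $1/L$. We call an entire curve, not necessarily normalised, *admissible* if

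$$\|\psi(z)\|\le[1+\Omega(1+|z|)^2]\,e^{|\operatorname{Im}z|/2}. \tag{10}$$

Let $\psi_j$ be the sum of the first $j$ Taylor terms of an admissible curve. Cauchy's estimates give $\|\psi-\psi_j\|=O[(2eL/j)^j]$ on $|z|\le2L$ for large $j$. We use

$$J=\left\lceil\frac{4\log(1/\Omega)}{\log\log(1/\Omega)}\right\rceil,\qquad D=\left\lceil\frac{x'}{\Omega\log(1/\Omega)}\right\rceil.$$

The respective errors are $O(\Omega^3)$ and $e^{-(x'-o(1))/\Omega}$. Note that $JD=o(n)$.

**Test vectors.** Let $Y=x_k/(2\tau\omega_k)$ and choose $\mu>0$ with $2\mu Y^2<x_k/\tau-x'$. Define the real high-pass filter

$$h_s=e^{-\mu\Omega s^2}\int_{\omega_k}^{2\pi-\omega_k}e^{i\omega s}\,\frac{d\omega}{2\pi}.$$

It satisfies $h_0=\eta_k$, $\sum_sh_s^2\le\eta_k$, and $|sh_s|\le e^{-\mu\Omega s^2}$.

Take a drift $\chi$ in any dimension, required to be quiet if $\tau=1$. Take also a site $s_0$ with $|\Omega s_0|\le L-\sqrt L$ and a unit vector $\phi\perp\chi(\Omega s_0)$. Embed the span of $\phi$ and the coefficients of $\chi_J$ into $\mathbb C^D$ by any isometry, and put

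$$|F\rangle=\sum_sh_{s-s_0}\,|\phi\rangle_s\bigotimes_{t\ne s}|\chi_J(\Omega t)\rangle_t. \tag{11}$$

The set $\mathcal F$ of all such vectors is bounded and invariant under $\hat U^{\otimes n}$ for $\hat U\in\mathrm U(D)$.

**Overlap with a drift.** We claim that, for $L$ large and then $\Omega$ small,

$$\Big|\langle F|\bigotimes_t|\psi_D(\Omega t)\rangle\Big|^2\le e^{-x'/\Omega} \tag{12}$$

for all $F\in\mathcal F$, all admissible $\psi$, and all isometric embeddings of $\psi_D$ into $\mathbb C^D$.

Suppose not. Then there are counterexamples with $L\to\infty$ and with $\Omega\to0$ as fast as we wish. Move the origin to $s_0$ and set

$$f(z)=\langle\phi|\psi_D(z)\rangle,\qquad g(z)=\langle\chi_J(\bar z)|\psi_D(z)\rangle.$$

The overlap is

$$T=\sum_sh_sf(\Omega s)\prod_{t\ne s}g(\Omega t).$$

By Montel's theorem, $f$ and $g$ converge locally uniformly along a subsequence. The limit $g_\infty$ has type $1$, so $G(z)=g_\infty(z)\overline{g_\infty(\bar z)}$ has type $2$, and $0\le G\le1$ on $\mathbb R$. If $\chi$ is quiet, then $|g(u)|-|\langle\chi_J(0)|\psi_D(u)\rangle|\to0$ for real $u$. Limits of the latter inner product have type $1/2$. Hence $G$ has type $\tau$ in both cases.

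On the whole block, $|f|,|g|\le1+O(\Omega L^2)$. On a compact interval, we may bound $|g|^2$ by $G$ plus an arbitrarily small constant and take Riemann sums. This gives

$$\limsup\,\Omega\log\max_s\prod_{t\ne s}|g(\Omega t)|^2\le-I[G], \tag{13}$$

and the same bound holds for the full product.

Choose $X$ with $\mu X^2=\omega_kY$. The terms of $T$ with $|\Omega s|>X$ total at most $e^{-(\omega_kY-o(1))/\Omega}$. Let $y$ be the minimum of $Y$ and the heights $|\operatorname{Im}z|$ of the zeros of $g_\infty$ with $|\operatorname{Re}z|\le X+1$. Proposition 2 and the choice of $Y$ give

$$I[G]+2\omega_ky\ge x_k/\tau.$$

If $y=0$, then Eq. 13 already contradicts the failure of Eq. 12.

Otherwise take $0<y'<y$. The ratio $f/g$ is eventually holomorphic and uniformly bounded on $|\operatorname{Re}z|\le X+1$, $|\operatorname{Im}z|\le y'$. With $H(z)=e^{-\mu\Omega z^2}(f/g)(\Omega z)$, the residue theorem gives

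$$\sum_{|s|\le X/\Omega}H(s)e^{i\omega s}=\oint\frac{H(z)e^{i\omega z}}{e^{2\pi iz}-1}\,dz.$$

The contour is the rectangle with $\operatorname{Re}z=\pm(\lfloor X/\Omega\rfloor+\frac12)$ and $\operatorname{Im}z=\pm y'/\Omega$.

Let $\omega_k\le\omega\le2\pi-\omega_k$. The factor multiplying $H$ is $O(e^{-\omega_ky'/\Omega})$ on the horizontal sides. It is at most $1$ on the vertical sides, where the Gaussian supplies $e^{-(\mu X^2-o(1))/\Omega}$. The sum is therefore at most $e^{-(\omega_ky'-\mu Y^2-o(1))/\Omega}$. Integrating over $\omega$, using Eq. 13, and letting $y'\to y$ yields

$$\limsup\,\Omega\log|T|^2\le-x_k/\tau+2\mu Y^2<-x'.$$

This contradiction proves Eq. 12.

**A single measurement.** We combine the test vectors using a barycentric spanner [16] and a dimension count in the spirit of Ref. [17]. Each term of Eq. 11 is linear in $\phi$ and homogeneous of degree $n-1$ in $JD$ Taylor coefficients. The span of $\mathcal F$ thus has dimension

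$$R\le nD\binom{n+JD}{n}=e^{o(1/\Omega)}.$$

Choose a basis $F_1,\dots,F_R\in\mathcal F$ whose volume is at least half the supremum. By Cramer's rule, every $F\in\mathcal F$ has coefficients of modulus at most $2$ in this basis. Hence

$$|F\rangle\langle F|\le4R\sum_i|F_i\rangle\langle F_i|.$$

Let $\hat A$ be the average of the right-hand side over $\mathrm U(D)$. Since $\mathcal F$ is invariant, we still have $|F\rangle\langle F|\le\hat A$. The spectral projector $\hat P'$ of $\hat A$ onto $[\Omega,\infty)$ then satisfies

$$\|(1-\hat P')F\|^2\le\Omega,\qquad\hat P'\le\hat A/\Omega. \tag{14}$$

By Schur–Weyl duality, $\hat P'$ consists of a projector on each irreducible representation of the symmetric group with at most $D$ rows. Keep these, but use zero for the one-row diagram and for diagrams with more than $D$ rows. This defines a projector $\hat P$ in the group algebra, and so a measurement in every dimension. Its statistics are unchanged by isometric embeddings. We call the outcome $\hat P$ a click.

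**False clicks.** Write $|\Psi\rangle=\bigotimes_t|\psi(\Omega t)\rangle$. Eqs. 12 and 14 and the truncation bound give, for every admissible $\psi$,

$$\|\hat P\Psi\|^2\le e^{-(x'-o(1))/\Omega}. \tag{15}$$

We can improve this for a drift that barely moves. Let $\xi(z)$ be the component of $\psi(z)$ orthogonal to $\psi(0)$, and let $\delta=\sup_u\|\xi(u)\|/(1+u^2)$. Applying Phragmén–Lindelöf to $\xi(z)/(z\pm i)^2$ in each half-plane gives

$$\|\xi(z)\|\le\delta(1+|z|)^2e^{|\operatorname{Im}z|/2}.$$

The curve $\psi-\xi+\zeta\xi$ is thus admissible for $|\zeta|\le\Omega/\delta$. At $\zeta=0$, its product state is symmetric and is annihilated by $\hat P$. The Schwarz lemma in $\zeta$ gives

$$\|\hat P\Psi\|^2\le(\delta/\Omega)^2e^{-(x'-o(1))/\Omega}$$

for $\delta\le\Omega$. For $\delta>\Omega$, the same bound follows from Eq. 15.

The norm $\|\xi(u)\|$ is at most the path length from $0$ to $u$. By Cauchy–Schwarz,

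$$\delta^2\le\int(\nu/\Omega)^2(1+u^2)^{-3/2}\,du.$$

We sum over blocks, using Eq. 2 inside the observation window and $\nu\le\Omega/2$ outside it. This gives $\sum\delta^2=O(Mv^2/\Omega+1)$. Since $Mv^2=e^{(x+o(1))/\Omega}$ and $x'>x$, the probability of any false click tends to zero.

**True clicks.** Let the drift be $\chi$, quiet if $\tau=1$. Let $\Phi$ be the block state with a single signal $\phi$ at a site $s_0$ as above. Replacing $\chi_J$ by $\chi$ changes $F$ and $\Phi$ by $o(1)$. Since $\phi\perp\chi(\Omega s_0)$, we have $\langle F|\Phi\rangle=\eta_k+o(1)$.

Splitting $\phi$ at each site into parts parallel and orthogonal to $\chi$ gives

$$\|F\|^2\le\sum_sh_s^2+\Big|\sum_sh_{s-s_0}\langle\chi(\Omega s)|\phi\rangle\Big|^2+o(1)\le\eta_k+o(1).$$

Here we used $|\langle\chi(\Omega s)|\phi\rangle|\le\Omega|s-s_0|/2$. Eq. 14 now implies $\|\hat P'\Phi\|^2\ge\eta_k-o(1)$.

The weight of $\Phi$ in the symmetric subspace tends to zero. Indeed, symmetrising just $j$ consecutive sites including $s_0$ succeeds with probability $1/j+o(1)$, for every fixed $j$. Hence $\|\hat P\Phi\|^2\ge\eta_k-o(1)$. Mixed signal states follow by linearity.

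Since $n\theta\to0$, the block clicks under $H_1$ with probability at least

$$n\theta\,[\eta_k(1-L^{-1/2})-o(1)].$$

If $\tau=1$, then all but a vanishing fraction of the blocks are quiet, because the total path length is at most $Mv=o(M\Omega)$.

We declare a signal if any block clicks, and otherwise declare one with probability $\alpha-o(1)$. The blocks are independent, so

$$\limsup\beta\le(1-\alpha)\exp[-m\eta_k(1-L^{-1/2})].$$

Letting $L\to\infty$ and $x_k\downarrow\tau x$ proves the upper bounds. ∎

### Proof of Proposition 1: lower bound

For $x=0$, use $\hat\rho_t\ge(1-\theta)|\psi(t)\rangle\langle\psi(t)|$. Otherwise, fix $k$ and $x'$ with $x_k<x'<x$. We construct a random drift that is static except for rare bursts.

**Comparing states.** Suppose that two states and an operator $\hat Q\ge0$ satisfy

$$\hat\sigma_1\ge Z(\hat\sigma_0+\theta\hat Q),\qquad\lambda\hat Q\le\hat\sigma_0,\qquad[\hat Q,\hat\sigma_0]=0. \tag{16}$$

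After normalisation, $\hat\sigma_0+\theta\hat Q$ has classical $\chi^2$ divergence at most $\theta^2\operatorname{Tr}[\hat Q]/\lambda$ from $\hat\sigma_0$. If $N\theta^2\operatorname{Tr}[\hat Q]/\lambda\to0$, then their $N$th tensor powers are $o(1)$ apart in trace distance. Any test of $\hat\sigma_0^{\otimes N}$ against $\hat\sigma_1^{\otimes N}$ with type 1 error at most $\alpha+o(1)$ then has type 2 error at least

$$\big[Z(1+\theta\operatorname{Tr}[\hat Q])\big]^N\,[1-\alpha-o(1)]. \tag{17}$$

**One burst.** For small $\Delta>0$, use the standard window

$$p(u)=\prod_{j\ge1}\operatorname{sinc}(\Delta u/4j^2).$$

It has type $\Delta/2$ and $p(0)=1$. On the real line, $|p|<1$ away from $0$ and $p(u)=O(e^{-c\sqrt{|u|}})$ for some $c>0$.

Let $a$ be either of $a_\pm$ from Proposition 2, take $0<\kappa<1$, and set $g=1+p^2(\kappa a-1)$. On $\mathbb R$,

$$1-|g|^2=p^2\big[1-\kappa^2|a|^2+(1-p^2)|\kappa a-1|^2\big]. \tag{18}$$

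Let $\kappa\to1$ and then $\Delta\to0$. Then $g\to a$ uniformly on $\mathbb R$ and locally uniformly on $\mathbb C$, and $1-|g|^2\to1-|a|^2$ in $L^1$. Since $|a|$ is bounded away from zero on $\mathbb R$, we get $I[|g|^2]\to I[|a|^2]$. By Hurwitz's theorem, $g$ has a zero $z_0\to\pm iy_k$. We can therefore fix $\kappa$ and $\Delta$ so that, for both signs, $g$ has no real zeros, $p(z_0)\ne0$, and

$$(1+4\Delta)\big(I[|g|^2]+2\omega_k|\operatorname{Im}z_0|\big)<x'. \tag{19}$$

Let $f=\epsilon pg/(u-z_0)$. The bracket in Eq. 18 is at least $1-\kappa^2$. For a small fixed $\epsilon>0$, Akhiezer's theorem thus gives $1-|g|^2-|f|^2=p^2|q|^2$, with $q$ bounded and its spectrum in $[-\Delta,1+\Delta]$. A *burst* is the unit vector

$$g|1\rangle+f|2\rangle+pq|3\rangle$$

evaluated at $u=\Omega't$, where $\Omega'=\Omega/(1+4\Delta)$. For both signs, its spectrum lies in $\Omega'[-2\Delta,1+2\Delta]$, an interval of length $\Omega$.

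**The random drift.** Let $\ell=\lceil\Omega^{-4}\rceil$ and use blocks of length $B=\lceil\Omega^{-5}\rceil$. We complete the last block with extra copies that the test ignores. Independently, give each block one burst with probability $v^2$. Its sign is uniform, and its centre is uniform among the sites at least $\ell$ from the ends. Its $|2\rangle$ and $|3\rangle$ components receive independent uniform phases.

In the *ideal model*, the noise follows a burst within distance $\ell$ of its centre and equals $|1\rangle$ elsewhere. The signal is $|2\rangle$ in blocks without a burst, and any orthogonal state in the other blocks.

To obtain a genuine drift, let $b_j(t)$ be the $j$th burst minus $|1\rangle$, and put

$$\psi=(1-\theta^5)\Big(|1\rangle+\sum_jb_j\Big)+q_0|4\rangle. \tag{20}$$

Tails beyond distance $\ell$ are $o(\theta^5)$ in total, because $\Omega\log(1/\theta)$ is bounded. Akhiezer's theorem then supplies a function $q_0$ in the same band that makes $\|\psi\|=1$, and $|q_0|^2=O(\theta^5)$. Each $\psi(t)$ is within $O(\theta^{5/2})$ of its ideal value. We rotate the signal states by the same amount to keep them orthogonal. The total change in trace distance is $O(M\theta^{5/2})\to0$.

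By Bernstein's inequality, $\int_0^M\nu^2dt$ is at most $O(\Omega)$ per burst plus $O(M\theta^5)$. By Markov's inequality, Eq. 2 holds with probability $1-o(1)$, and we condition on this event. It therefore suffices to treat the ideal model, whose blocks are independent. Let $\hat\sigma_0$ and $\hat\sigma_1$ be its averaged block states.

**Hidden frequencies.** The random phases make $\hat\sigma_0$ block diagonal in the numbers of $|2\rangle$s and $|3\rangle$s. Consider the $B$-dimensional sector with one $|2\rangle$ and no $|3\rangle$. By Eq. 8, a burst centred at zero has amplitudes $\epsilon\zeta_s\prod_{|t|\le\ell}g(\Omega't)$ in this sector, where

$$\zeta_s=\frac{p(\Omega's)}{\Omega's-z_0},\qquad|s|\le\ell.$$

The squared modulus of the product is $e^{-(I[|g|^2]+o(1))/\Omega'}$.

Suppose that $\operatorname{Im}z_0>0$. By residues, $\int p(u)e^{i\omega'u}(u-z_0)^{-1}du$ equals $2\pi ip(z_0)e^{i\omega'z_0}$ for $\omega'>\Delta$ and vanishes for $\omega'<-\Delta$. Poisson summation gives, for $\Omega\le\omega\le\pi$,

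$$\Big|\sum_s\zeta_se^{i\omega s}\Big|=[1+o(1)]\,\frac{2\pi|p(z_0)|}{\Omega'}\,e^{-\omega\operatorname{Im}z_0/\Omega'}.$$

The truncation at $\ell$ is negligible here. The burst of the other sign covers negative $\omega$ in the same way.

If all $B$ cyclic translates of both bursts occurred, then this sector of $\hat\sigma_0$ would be circulant. By Eq. 19, its eigenvalues at frequencies $\Omega\le|\omega|\le\omega_k$ would be at least $\lambda=v^2e^{-x'/\Omega}$. Excluding centres near the ends is a perturbation of rank $O(\ell)=o(B)$. The sector thus has at least $B[1-\eta_k-o(1)]$ eigenvalues that are at least $\lambda$.

Let $\hat Q$ be $1-v^2$ times the projector onto these eigenvectors. In $\hat\sigma_1$, keep the terms with no signal and the terms with one signal and no burst. The latter sum to $\theta(1-\theta)^{B-1}(1-v^2)$ times the identity on the sector. Hence Eq. 16 holds with $Z=(1-\theta)^B$.

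With $N=\lceil M/B\rceil$, we have $B\theta\to0$ and

$$N\theta^2\operatorname{Tr}[\hat Q]/\lambda=O\big(\theta v^{-2}e^{x'/\Omega}\big)\to0.$$

Eq. 17 gives $\liminf\beta\ge(1-\alpha)e^{-m\eta_k}$. Letting $x_k\uparrow\min(x,\pi^3/2)$ completes the proof. ∎

### Proof of Proposition 2

Let $c=2\sqrt{1-k^2}\,K(k)$, so that $x_k=\pi c^2/2$. Let $\Gamma_y(\gamma)=\sqrt{c^2+y^2\sin^22\gamma}$. The definitions of $K$ and $E$ give

$$\int_0^{\pi/2}\frac{d\gamma}{\Gamma_{y_k}}=\frac12,\qquad\int_0^{\pi/2}\frac{y_k\sin^22\gamma}{\Gamma_{y_k}}\,d\gamma=\eta_k. \tag{21}$$

Define the increasing function $W$ by $W(0)=0$ and $W'=y\sin2\gamma+\Gamma_y$. Then

$$W'\,(W'-2y\sin2\gamma)=c^2. \tag{22}$$

Cauchy–Schwarz gives $\Gamma_y\Gamma_{y_k}\ge c^2+yy_k\sin^22\gamma$. Hence

$$W(\pi/2)\ge c^2/2+(1+\eta_k)y, \tag{23}$$

with equality at $y=y_k$.

**Part (a).** By rescaling, take $\tau=1$. We may assume that $I[G]<\infty$, so that $1-G$ is integrable. For $0<\kappa<1$, set

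$$G_N(z)=1-\kappa\sum_{j\in\mathbb Z}(1-G)(z+2\pi Nj).$$

By Poisson summation, this is a trigonometric polynomial of degree at most $N$ in $z/N$. By Plancherel–Pólya and the submean inequality, the sum over $j\ne0$ tends to zero uniformly for $|\operatorname{Re}z|\le\pi N$ and bounded $\operatorname{Im}z$. It also tends to zero in $L^1[-\pi N,\pi N]$. For large $N$, we thus have $0<G_N\le1$ on $\mathbb R$ and

$$I_N:=-\int_{-\pi N}^{\pi N}\log G_N\le I[G]+o(1).$$

By Hurwitz's theorem, $G_N$ has a zero tending to $z_0$ as $N\to\infty$ and then $\kappa\to1$. After translation and conjugation, we write this zero as $iy$ with $y>0$.

The Fejér–Riesz theorem gives polynomials $a,b$ of degree at most $N$ in $w=e^{iz/N}$, with $|a|^2=G_N$ and $|b|^2=1-G_N$ on the unit circle. Choose $a$ so that its only zero in the disc is a simple zero at $e^{-y/N}$. Jensen's formula gives

$$S:=-N\log|a(0)|^2=I_N/2\pi+2y.$$

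Every pair of polynomials of degree at most $N$ with $|a|^2+|b|^2=1$ on the circle has the form [11]

$$\binom ab=U_N\operatorname{diag}(1,w)\,U_{N-1}\cdots\operatorname{diag}(1,w)\,U_0\binom10,\qquad U_j\in\mathrm U(2).$$

Write $|(U_j)_{11}|=\cos\varphi_j$ with $0\le\varphi_j\le\pi/2$. Then $|a(0)|=\prod_j\cos\varphi_j$, and so $N\sum_j\varphi_j^2\le S$.

Now set $w=e^{-y/N}$ and follow the angle $\gamma$ between the vector and the first axis. It starts at $0$ and ends at $\pi/2$. Each diagonal factor multiplies $\tan\gamma$ by $w$, lowering $\gamma$ by $(y/2N)\sin2\gamma+O(N^{-2})$. Each $U_j$ raises $\gamma$ by at most $\varphi_j$. Up to an error $O(\varphi_j^2+N^{-2})$, the $j$th step therefore raises $W$ by at most

$$W'\Big(\varphi_j-\frac y{2N}\sin2\gamma\Big)\le N\varphi_j^2+\frac{c^2}{4N}.$$

Here we used $W'\varphi_j\le N\varphi_j^2+W'^2/4N$ and Eq. 22. Summing gives $W(\pi/2)\le S+c^2/4+O(1/N)$. With Eq. 23, this reads

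$$I_N+2\pi(1-\eta_k)y\ge x_k-O(1/N).$$

Letting $N\to\infty$ and $\kappa\to1$ proves Eq. 9.

**Part (b).** Set $y=y_k$ and solve $2\gamma'(r)=\Gamma_y(\gamma)$ with $\gamma(0)=0$. Eq. 21 gives $\gamma(1)=\pi/2$. Let $V(r)=W'(\gamma(r))/2$. By Eq. 22, $V^2=W'\gamma'-c^2/4$, so

$$\int_0^1V^2\,dr=c^2/4+(1+\eta_k)y_k. \tag{24}$$

Solve the system

$$\partial_ra=-Vb,\qquad\partial_rb=Va+izb,\qquad(a,b)|_{r=0}=(1,0),$$

and let $a_+(z)$ be the value of $a$ at $r=1$. The norm of $(a,b)$ does not increase for $\operatorname{Im}z\ge0$, so $|a_+|\le1$ there. At $z=iy_k$, the angle of $(a,b)$ solves the same equation as $\gamma$. Hence $a_+(iy_k)=0$.

The Dyson series shows that $a_+-1$ is the Fourier transform of a bounded function on $[0,1]$. It also shows that $Y[a_+(iY)-1]\to-\int V^2$ as $Y\to\infty$. Define

$$a_-(z)=a_+(z)\,\frac{z+iy_k}{z-iy_k}.$$

This function vanishes at $-iy_k$ and has the same modulus as $a_+$ on $\mathbb R$. Moreover, $a_--1$ is square integrable with spectrum in $[0,1]$. Since $a_-$ is bounded in the upper half-plane,

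$$\log|a_-(iY)|\le\frac1\pi\int\frac{Y\log|a_+(u)|}{u^2+Y^2}\,du.$$

Multiplying by $Y$ and letting $Y\to\infty$ gives $2y_k-\int V^2\le-I[|a_\pm|^2]/2\pi$. By Eq. 24, $I[|a_\pm|^2]+2\omega_ky_k\le x_k$. Part (a) forces equality. It also excludes real zeros, since $I[|a_\pm|^2]<x_k$. ∎

### Proof of Proposition 3

**Lower bound.** Let $M\le\theta^{-2+\varepsilon}$ and fix an integer $j>1/\varepsilon$. Each copy consists of $2j$ tensor factors $\mathbb C^4$, which we call layers. Each layer drifts with bandwidth $\Omega/2j$.

In unrescaled time, with $2\Delta\le\Omega/2j$, use the burst

$$(1-p^2)|1\rangle+p|2\rangle+pq|3\rangle,\qquad|q|^2=1-p^2.$$

Its first component vanishes only at the centre. Its part with one $|2\rangle$ and no $|3\rangle$ is therefore exactly an excitation at the centre, with probability at least some constant $b_0>0$.

Let $\ell=\lceil\log^3(1/\theta)\rceil$ and use blocks of length $4\ell$. Split the layers into two groups of $j$, and shift the blocks of the second group by $2\ell$. Every time then lies in the central half of a block for exactly one group.

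Each block of each layer independently receives a burst with probability $r=\theta^{1/j}$. The centre is uniform in the central half, and the phases are random as before. Eq. 20, applied to each layer, gives a genuine drift at a cost $o(1)$ in trace distance. Its expected mean-square speed is $O(r)$, so Eq. 2 holds with probability $1-o(1)$.

A signal at time $t$ acts on the group for which $t$ is central. It puts $|2\rangle$ in the first layer whose block has no burst and leaves the other layers unchanged. If every layer has a burst, it puts any orthogonal vector in the first layer. Both ideal hypotheses are then products over the blocks of the two groups.

Let $\hat\sigma$ be the averaged block state of one layer, and let $\hat\sigma_b$ be that state conditioned on a burst. Let $\hat\Pi$ project onto a single $|2\rangle$ in the central half, with $|1\rangle$ elsewhere. These operators commute, and $(b_0r/2\ell)\hat\Pi\le r\hat\sigma_b\le\hat\sigma$. For one block of one group, Eq. 16 thus holds with $\hat\sigma_0=\hat\sigma^{\otimes j}$ and

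$$\hat Q=(1-r)\sum_{i=1}^j(r\hat\sigma_b)^{\otimes(i-1)}\otimes\hat\Pi\otimes\hat\sigma^{\otimes(j-i)},\qquad Z=(1-\theta)^{2\ell},\qquad\lambda=\frac{b_0r}{2\ell j}.$$

Since $\operatorname{Tr}[\hat Q]=2\ell(1-\theta)$, the bracket in Eq. 17 is $1-O(\ell^2\theta^2)$. There are $N=O(M/\ell+1)$ blocks, so its $N$th power tends to $1$. Also,

$$N\theta^2\operatorname{Tr}[\hat Q]/\lambda=O(M\ell^2\theta^{2-1/j})\to0.$$

The type 2 error is therefore at least $1-\alpha-o(1)$.

**Upper bound.** Choose a rapidly decaying real sequence $w_l$ with $w_0=0$ and $\sum_lw_le^{i\omega l}=1$ for $|\omega|\le2$. For $\Omega\le1$, convolution with $w$ leaves $|\psi(t)\rangle\langle\psi(t)|$ unchanged. The quantity

$$\sum_lw_l\operatorname{Tr}[\hat\rho_t\hat\rho_{t+l}]$$

thus equals $1$ under $H_0$. Under $H_1$, it equals $1-2\theta+O(\theta\Omega^2+\theta^2)$, because $\langle\psi(t)|\hat\rho_{s,t+l}|\psi(t)\rangle\le\Omega^2l^2/4$. The gap exceeds $\theta$ for small $\Omega$ and $\theta$.

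Truncating at $|l|\le\theta^{-\varepsilon/2}$ costs $o(\theta)$. In each block of the corresponding length, perform one swap test at a lag drawn with probability proportional to $|w_l|$. This gives a bounded unbiased estimate of the truncated sum. There are of order $\theta^{-2-\varepsilon/2}$ independent blocks, so Hoeffding's inequality completes the proof. ∎

### Weak Schur sampling under drift

In the regime of Proposition 1, the drift in Eq. 3 is allowed, since its speed is at most $\Omega\sqrt\theta\le v$. Compare it with static noise $|1\rangle$ and signal $|2\rangle$. In both cases, the number $j$ of $|2\rangle$s is binomial with parameters $M$ and $\theta$, and it commutes with WSS.

Let $\hat S=\sum_t|1\rangle\langle2|_t$. The expectation of $\hat S^\dagger\hat S$ is $M\theta$ for the signal. For the drift, it is

$$\theta(1-\theta)\Big|\sum_te^{i\Omega t}\Big|^2+M\theta^2.$$

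Both are $O(1)$, since $\theta\le\Omega^2/4$. For given $j\le M/2$, the kernel of $\hat S$ has Young diagram $(M-j,j)$, and the nonzero eigenvalues of $\hat S^\dagger\hat S$ are at least $M-2j+2$. By Markov's inequality, WSS returns $(M-j,j)$ with probability $1-o(1)$ in both cases. The two outcome distributions therefore agree up to $o(1)$ in total variation distance. ∎
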